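\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\RAT}{\mathbf{RAT}}
\newcommand{\sse}{\subseteq}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\Proof}{\noindent\textbf{Proof.}\ }
\newcommand{\HB}{\hfill$\Box$\medskip}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}

\title{Monotonic Rationality and Iterated Elimination:\\
a Proof without Fixpoint Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Zvesper showed that for monotonic notions of rationality, in
games with arbitrary strategy sets, the strategies played under true
common belief (or common knowledge) of rationality survive the
transfinite iterated elimination of non-optimal strategies. We prove
this directly from the definitions, without Tarski's Fixpoint Theorem
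and without any characterization of common belief. We also prove their
converse, which holds without assumptions for joint strategies. Its
componentwise form holds if the surviving strategy sets are all
non-empty or all empty, and we show that it can fail otherwise. The
main tool is one induction on the rounds of the elimination.
\end{abstract}

\section{Introduction}

\subsection{Contributions}

This paper gives a simpler proof of the main result of Apt and Zvesper
\cite[Theorem 1]{AZ10}. The setting is a strategic game with finitely
many players and arbitrary strategy sets, in which each player $i$
judges his strategies by an optimality property $\phi_i$. The central
part of the result is the following.

\begin{quote}
If every $\phi_i$ is monotonic, then a strategy played in a state where
rationality is true and commonly believed is never removed by the
iterated elimination of non-optimal strategies, even when the
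elimination is continued transfinitely.
\end{quote}

Our argument runs backwards from an eliminated strategy. A rational
player who plays a strategy removed in some round must consider possible
a state in which somebody plays a strategy removed in an earlier round.
Ordinals cannot decrease forever, so finitely many such steps lead to a
state in which somebody is irrational. Hence rationality, or some finite
level of mutual belief of it, fails in the original state. In
Section~\ref{sec:thm} this becomes an induction one paragraph long. It
invokes no outside result.

The theorem also has a converse part, which does not assume
monotonicity: in a suitable model every surviving joint strategy is
played under common knowledge of rationality. In \cite{AZ10} this is
formulated as a componentwise inclusion. That formulation needs a small
correction, since it can fail when one player loses all his strategies
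and another does not. We prove it in all other cases and give a
counterexample for the remaining one.

In Section~\ref{sec:appl} we apply the same induction to the customary
elimination of strictly dominated strategies. This yields both
corollaries of \cite{AZ10}, one for pure dominance in arbitrary games
and one for mixed dominance in finite games.

\subsection{Connections}

The proof in \cite{AZ10} uses the description of common belief by
evident events from \cite{MS89} and Tarski's Fixpoint Theorem
\cite{Tar55}. The shortest earlier proof known to us is the derivation
in a modal fixpoint logic by Zvesper and Apt \cite[Section 5]{ZA10}.
Put in terms of sets, it has four steps:
\begin{itemize}
\item[(a)] true common belief of rationality is an evident event, that
  is, everybody believes it whenever it holds;
\item[(b)] hence, by the monotonicity of the $\phi_i$, the strategies
  played in this event form a post-fixpoint of the elimination operator;
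\item[(c)] this operator is monotonic;
\item[(d)] a post-fixpoint of a monotonic operator is included in all
  its transfinite iterations from the largest element.
\end{itemize}
The recent treatment for type spaces in \cite[Lemmas 6 and 8]{Zob26}
follows the same plan, with an induction in place of the appeal to
Tarski's theorem in (d).

These proofs are already short, and what we save is their intermediate
notions and statements. We keep the use of monotonicity in (b) and, as
in a proof of (d), one transfinite induction. No event has to be shown
evident, no post-fixpoint is formed, and the monotonicity of the
operator is not used. Common belief enters only through its definition
by finite levels.

The ingredients have precedents. That each further level of belief of
rationality gives one further round of elimination is classical for
finite rounds, see, e.g., \cite{TW88}. Our proof can be read as the
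contrapositive of that induction, with the level of belief allowed to
depend on the state. This is what lets it pass the limit ordinals.
Analyzing common knowledge by finite chains of states goes back to
\cite{Aum76}, and descent along ordinal ranks is a standard device in
the modal $\mu$-calculus, see \cite{SE89}. The model we use for the
converse part is that of \cite{AZ10}.

Finally, the need for transfinite rounds was shown in \cite{Lip94}, and
the case of strict dominance in arbitrary games was treated in
\cite{CLL07}.

\section{Preliminaries}

All concepts in this section are those of \cite{AZ10}.

\subsection{Strategic Games}

Throughout, $H = (H_1, \ldots, H_n, p_1, \ldots, p_n)$ is a fixed
\defn{strategic game} with $n > 1$ players, non-empty strategy sets
$H_i$ and payoff functions
$p_i : H_1 \times \cdots \times H_n \to \mathbb{R}$.
A \defn{restriction} is a tuple $G = (G_1, \ldots, G_n)$ of possibly
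empty sets $G_i \sse H_i$. Inclusions and intersections of restrictions
are taken componentwise. We put $G_{-i} := \prod_{j \neq i} G_j$, so
$G \sse G'$ implies $G_{-i} \sse G'_{-i}$. For a \defn{joint strategy}
$s = (s_1, \ldots, s_n)$ we write $s \in G$ when $s_i \in G_i$ for all
$i$.

\subsection{Models for Games}

A \defn{belief model} for $H$ consists of a non-empty set $\Omega$ of
\defn{states} and, for each player $i$, a function
$\ov{s_i} : \Omega \to H_i$ and a \defn{possibility correspondence}
$P_i$. The latter assigns to each state $\omega$ a non-empty set
$P_i(\omega) \sse \Omega$, in such a way that
$P_i(\omega') = P_i(\omega)$ whenever $\omega' \in P_i(\omega)$. It is a
\defn{knowledge model} if moreover $\omega \in P_i(\omega)$ for all $i$
and $\omega$. The joint strategy \defn{played} in $\omega$ is
$\ov{s}(\omega) := (\ov{s_1}(\omega), \ldots, \ov{s_n}(\omega))$. A
model is \defn{standard} if $\Omega = H_1 \times \cdots \times H_n$ and
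$\ov{s}(\omega) = \omega$ for all $\omega$.

Each \defn{event} $E \sse \Omega$ determines the restriction
\[
G_E := (\ov{s_1}(E), \ldots, \ov{s_n}(E)).
\]
So $G_E \sse G'$ means that $\ov{s}(\omega) \in G'$ for all
$\omega \in E$. The levels of mutual belief of $E$ are
\[
B^0 E := E, \qquad
B^{k+1} E := \{\omega \in \Omega \mid
   P_i(\omega) \sse B^k E \text{ for all } i\},
\]
where $k$ ranges over the natural numbers, and \defn{common belief} of
$E$ is the event $B^* E := \bigcap_{k \geq 1} B^k E$. In knowledge
models we write $K$ for $B$ and speak of \defn{common knowledge}.

\subsection{Operators}

Let $T$ be a \defn{contracting} operator on restrictions, that is,
$T(G) \sse G$ for all $G$. Its iterations are
\[
T^0 := (H_1, \ldots, H_n), \qquad
T^{\alpha+1} := T(T^{\alpha}), \qquad
T^{\lambda} := \bigcap_{\alpha < \lambda} T^{\alpha}
\]
for ordinals $\alpha$ and limit ordinals $\lambda$. The strategies form
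a set and none is removed twice, so $T^{\alpha+1} = T^{\alpha}$ for some
$\alpha$. This final value is the \defn{outcome} $T^{\infty}$.

\begin{note} \label{note:round}
If $s_i \in H_i \setminus T^{\alpha}_i$, then
$s_i \in T^{\beta}_i \setminus T^{\beta+1}_i$ for some $\beta < \alpha$.
\end{note}
\Proof
The least $\gamma \leq \alpha$ with $s_i \notin T^{\gamma}_i$ is neither
$0$ nor a limit.
\HB

\subsection{Rationality and Iterated Elimination}

An \defn{optimality property} of player $i$ is any relation
$\phi_i(s_i, G_i, X)$ between $s_i \in H_i$, $G_i \sse H_i$ and
$X \sse H_{-i}$. It is read as `$s_i$ is optimal, compared with the
strategies in $G_i$, against $X$'. It is \defn{monotonic} if
$\phi_i(s_i, H_i, X)$ implies $\phi_i(s_i, H_i, Y)$ whenever
$X \sse Y \sse H_{-i}$.

For $\phi = (\phi_1, \ldots, \phi_n)$, one round of elimination is the
contracting operator $T_{\phi}$ given by
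\[
T_{\phi}(G)_i := \{s_i \in G_i \mid \phi_i(s_i, H_i, G_{-i})\}.
\]
In a belief model, the event that all players are \defn{rational} is
\[
\RAT(\phi) := \{\omega \in \Omega \mid
  \phi_i(\ov{s_i}(\omega), H_i, (G_{P_i(\omega)})_{-i})
  \text{ for all } i\}.
\]

\section{The Theorem}
\label{sec:thm}

Here is Theorem 1 of \cite{AZ10}, with part $(iii)$ corrected as
announced.

\begin{theorem} \label{thm:main}
\mbox{}
\begin{enumerate}
\item If all $\phi_i$ are monotonic, then in every belief model for $H$
\[
G_{\RAT(\phi) \cap B^* \RAT(\phi)} \sse T_{\phi}^{\infty}.
\]
\item If all $\phi_i$ are monotonic, then in every knowledge model for
$H$
\[
G_{K^* \RAT(\phi)} \sse T_{\phi}^{\infty}.
\]
\item For arbitrary $\phi$ there is a standard knowledge model for $H$
in which each joint strategy $s \in T_{\phi}^{\infty}$ is played in a
state from $K^* \RAT(\phi)$. In this model
\[
T_{\phi}^{\infty} \sse G_{K^* \RAT(\phi)},
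\]
provided the components of $T_{\phi}^{\infty}$ are all non-empty or all
empty.
\end{enumerate}
\end{theorem}

\Proof
Write $T$ for $T_{\phi}$ and $R$ for $\RAT(\phi)$.
\medskip

\noindent
$(i)$ Since $R \cap B^* R = \bigcap_{k \geq 0} B^k R$, it suffices to
show, by induction on the ordinal $\alpha$, that for all states $\omega$
\begin{equation} \label{equ:claim}
\text{if } \ov{s}(\omega) \notin T^{\alpha}, \text{ then }
\omega \notin B^k R \text{ for some } k \geq 0.
\end{equation}

Suppose $\ov{s_i}(\omega) \notin T^{\alpha}_i$. By
Note~\ref{note:round}, $\phi_i(\ov{s_i}(\omega), H_i, T^{\beta}_{-i})$
fails for some $\beta < \alpha$. If $\omega \notin R$, take $k = 0$.
Otherwise $\phi_i(\ov{s_i}(\omega), H_i, (G_{P_i(\omega)})_{-i})$ holds,
so by monotonicity $G_{P_i(\omega)} \not\sse T^{\beta}$. That is,
$\ov{s}(\omega') \notin T^{\beta}$ for some $\omega' \in P_i(\omega)$.
By the induction hypothesis $\omega' \notin B^k R$ for some $k$, and
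therefore $\omega \notin B^{k+1} R$.
\medskip

\noindent
$(ii)$ As $\omega \in P_i(\omega)$ for all $\omega$, we have
$K^* R \sse K^1 R \sse R$. So $K^* R = R \cap K^* R$ and $(i)$ applies.
\medskip

\noindent
$(iii)$ Take the standard state space and let
$F := T^{\infty}_1 \times \cdots \times T^{\infty}_n$. For every $i$ let
$P_i(\omega)$ be whichever of $F$ and $\Omega \setminus F$ contains
$\omega$. This is a knowledge model. If $F$ is empty, the first
assertion is vacuous, and under the proviso all components of
$T^{\infty}$ are empty, which gives the second.

If $F$ is non-empty, then $G_{P_i(\omega)} = G_F = T^{\infty}$ for all
$\omega \in F$. Since $T(T^{\infty}) = T^{\infty}$, every
$s_i \in T^{\infty}_i$ satisfies $\phi_i(s_i, H_i, T^{\infty}_{-i})$.
Hence $F \sse R = K^0 R$. As $P_i(\omega) = F$ for $\omega \in F$, the
inclusion $F \sse K^k R$ implies $F \sse K^{k+1} R$. So $F \sse K^* R$,
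which is the first assertion, and $T^{\infty} = G_F \sse G_{K^* R}$.
\HB

The proviso in $(iii)$ is absent from \cite{AZ10}, where the equality
$G_F = T_{\phi}^{\infty}$ is used also for empty $F$. It cannot be
dropped. Take two players, let $\phi_1$ never hold and let $\phi_2$
always hold. (For instance, player 1 names a natural number, is paid
that number and rejects strictly dominated strategies, while player 2
rejects nothing.) Both properties are monotonic and
$T_{\phi}^{\infty} = (\emptyset, H_2)$. But in every knowledge model
$\RAT(\phi)$ is empty, so
$G_{K^* \RAT(\phi)} = (\emptyset, \emptyset)$.

In fact, for monotonic properties the proviso is necessary in every
game. If one component of $T_{\phi}^{\infty}$ is empty, then
$K^* \RAT(\phi)$ is empty by $(ii)$, and the inclusion in $(iii)$ forces
all components to be empty.

The proof of $(i)$ uses no assumption on the correspondences $P_i$, in
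agreement with \cite{ZA10}. It also produces a $k < \alpha$ in
(\ref{equ:claim}): in the first case $0 \leq \beta < \alpha$, and in the
second $k < \beta$ gives $k + 1 \leq \beta < \alpha$. So for monotonic
properties the same induction contains the classical finite statement:
for each natural number $m \geq 1$, the strategies played in
$\bigcap_{k < m} B^k \RAT(\phi)$ survive $m$ rounds.

\section{Applications}
\label{sec:appl}

We now turn to best responses and strict dominance. Let
$X \sse H_{-i}$. A \defn{point belief} on $X$ is an element of $X$. For
finite $H$, a \defn{correlated belief} on $X$ is a probability
distribution on $H_{-i}$ with support in $X$, and an \defn{independent
belief} is one that is a product distribution. Payoffs are extended to
beliefs and mixed strategies by taking expectations. Having fixed one
kind of belief, consider these properties:

\begin{itemize}
\item $br_i(s_i, G_i, X)$: there is a belief $\mu$ on $X$ with
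  $p_i(s_i, \mu) \geq p_i(s'_i, \mu)$ for all $s'_i \in G_i$;
\item $sd_i(s_i, G_i, X)$: no $s'_i \in G_i$ has
  $p_i(s'_i, x) > p_i(s_i, x)$ for all $x \in X$;
\item $msd_i(s_i, G_i, X)$, for finite $H$: no probability distribution
  $m_i$ on $G_i$ has $p_i(m_i, x) > p_i(s_i, x)$ for all $x \in X$.
\end{itemize}

All three are monotonic, because enlarging $X$ only adds beliefs and
only makes domination harder. Each of them also fails when $G_i = H_i$
and $X = \emptyset$. So when every player uses one of them, an empty
component of $T_{\phi}^{\infty}$ makes all the others empty, and the
proviso of Theorem~\ref{thm:main}$(iii)$ holds automatically.

In the customary elimination a strategy is compared only with the
strategies that are still present. It is given by the contracting
operator
\[
U_{\psi}(G)_i := \{s_i \in G_i \mid \psi_i(s_i, G_i, G_{-i})\},
\]
where $\psi$ is $sd$ or $msd$. This operator need not be monotonic. In
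\cite{AZ10} it is handled by a lemma that compares the outcomes of two
operators and, for $msd$, by the equivalence of undominated strategies
and best responses that goes back to \cite{Pea84}. Our induction needs
neither, and gives Corollaries 1 and 2 of \cite{AZ10} together.

\begin{corollary}
Suppose that $\psi = sd$ and $br$ refers to point beliefs, or that $H$
is finite, $\psi = msd$ and $br$ refers to any one of the three kinds of
belief. Then
\begin{enumerate}
\item in every belief model for $H$,
  $G_{\RAT(br) \cap B^* \RAT(br)} \sse U_{\psi}^{\infty}$,
\item in every knowledge model for $H$,
  $G_{K^* \RAT(br)} \sse U_{\psi}^{\infty}$.
\end{enumerate}
\end{corollary}

\Proof
The proof of Theorem~\ref{thm:main}$(i)$ and $(ii)$ uses just one fact
about the iterations of $T$: if $s_i \in H_i \setminus T^{\alpha}_i$,
then $\phi_i(s_i, H_i, T^{\beta}_{-i})$ fails for some $\beta < \alpha$.
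We check it for $T := U_{\psi}$ and $\phi := br$.

By Note~\ref{note:round} there are $\beta < \alpha$ and a pure or mixed
strategy that earns strictly more than $s_i$ against each element of
$T^{\beta}_{-i}$. It then earns strictly more against each belief $\mu$
on $T^{\beta}_{-i}$. In the mixed case, for each such $\mu$ some pure
strategy in its support does so as well. Hence
$br_i(s_i, H_i, T^{\beta}_{-i})$ fails.
\HB

\end{document}
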